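# On KL-Regularized Policy Optimization without Sampler Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous reinforcement learning (RL) for language agents, the learner trains on tokens drawn by an inference engine whose probabilities it cannot reproduce. KL-Regularized Policy Optimization (KLPO; Zhang, 2026) obtains a critic-free gradient for a policy mirror descent step from one such rollout per prompt. It needs the probability of every sampled token, together with the full next-token distribution or extra draws from it. We show that none of these records is necessary. If the engine samples by the Gumbel-max rule, the same gradient has an unbiased estimator that uses only the trajectory, the terminal reward, and the random seed, even under stochastic tool outputs. This estimator belongs to a family of exact gradients whose losses share the KLPO target. One member estimates the centered score with a second moment independent of the vocabulary and the sampler, and we prove that its trade-off between noise and curvature is optimal up to constants. Another converges to the full-vocabulary centered score as the mismatch vanishes. Without a seed or extra records, every exact rule must divide by the sampled token's probability.

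## 1 Introduction

An asynchronous learner rarely knows the distribution that produced its data. The sampler is an older checkpoint, often quantized and run with different kernels, so the trainer's score has a nonzero mean under it. Score centering subtracts this mean (Marek and Ryabinin, 2026). The main theorem of Zhang (2026) shows that the centered score, multiplied by the reward minus a log-ratio, is an unbiased gradient of a regression onto the policy mirror descent (PMD) target. Aitchison (2026) extends that theorem to a separate reference policy.

Both theorems rely on information from the inference engine at every position. The score mean is a sum over the sampler's next-token distribution, so existing methods store that distribution, draw auxiliary tokens from it, or accept the bias of a top-$K$ or binary approximation. KLPO's log-ratio also needs the sampled token's probability, and an error in that number shifts the target.

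We use the random numbers that the engine consumed instead. The Gumbel-max rule gives each token $b$ a standard exponential variable $\xi_b$ and emits the minimizer of $\xi_b/q_b$, where $q$ is the sampler's distribution. A learner holding the seed can regenerate $\xi$ without knowing $q$. We prove that the gradient of the KLPO token objective is exactly

$$
\nabla_\theta\mathcal L_{\rm tok}
=-\mathbb E\sum_u\Big(R-\beta\log\frac{\pi_\theta(a_u\mid s_u)}{\xi_{u,a_u}}\Big)\sum_{b}(\xi_{u,b}-1)\,\nabla_\theta\log\frac{\pi_\theta(a_u\mid s_u)}{\pi_\theta(b\mid s_u)}. \tag{1}
$$

No sampler probability appears inside the expectation.

Our contributions are the following.

- **Gradients without sampler probabilities** (Sections 3 and 4). We prove the conclusion of the KLPO token-regression theorem with one seed in place of all per-token sampler records. The proof gives a family of exact gradients with the same target.
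- **Vocabulary-free noise** (Section 5). A cap $B$ gives a score with second moment $O(B)$ for every sampler. A second construction recovers the full-vocabulary centered score up to mean squared error $O(\delta\log(1/\delta))$ at total variation mismatch $\delta$.
- **Matching lower bounds** (Section 6). The dependence on $B$ is optimal over all sampling schemes. Without shared randomness or extra records, exactness forces importance weights.
- **Unlabeled samplers** (Section 7). The update needs no version labels. With a fixed reference, a change of coefficient makes the optimal regularized policy stationary under every mixture of samplers.

## 2 Background

An episode starts from a random prompt $s_1$. At history $s_u$ the sampler emits $a_u\sim q(\cdot\mid s_u)$. The next history appends $a_u$ and a possibly random tool output. A reward $R$ is paid at termination. The trainer is $\pi_\theta$, with score $g_\theta(s,a)=\nabla_\theta\log\pi_\theta(a\mid s)$.

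**Assumption 2.1 (Finite Positive Model).** The vocabulary $\mathcal V$ has $N$ tokens, there are finitely many histories, and $R$ is a function of the complete history. All policies are positive, the trainer is differentiable in $\theta$, and rollouts are complete and unfiltered.

Fix $\beta>0$ and let $Q(s,a)=\mathbb E[R\mid s,a]$ under the sampler. The PMD target and the trainer's log-error are

$$
\pi^+(a\mid s)\propto q(a\mid s)e^{Q(s,a)/\beta},\qquad \Delta_\theta(s,a)=\log\frac{\pi_\theta(a\mid s)}{\pi^+(a\mid s)}.
$$

In this notation the profiled token objective of KLPO is

$$
\mathcal L_{\rm tok}(\theta)=\frac\beta2\,\mathbb E\sum_u\operatorname{Var}_{a\sim q(\cdot\mid s_u)}\Delta_\theta(s_u,a).
$$

The token-regression theorem (Zhang, 2026, Section 4.2) states that

$$
\nabla_\theta\mathcal L_{\rm tok}=-\mathbb E\sum_u h_u\,\widetilde g_\theta(s_u,a_u),\qquad
h_u=R-\beta\log\frac{\pi_\theta(a_u\mid s_u)}{q(a_u\mid s_u)}, \tag{2}
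$$

where $\widetilde g_\theta(s,a)=g_\theta(s,a)-\sum_bq(b\mid s)g_\theta(s,b)$. It also states that a realizable $\pi^+$ is the unique minimizer. Here and below, uniqueness refers to the policy on histories of positive probability.

Both factors in (2) require $q$. We replace that requirement with the following one.

**Assumption 2.2 (Shared Sampling Noise).** At position $u$, the vector $\xi_u=(\xi_{u,b})_{b\in\mathcal V}$ has independent standard exponential entries and is independent of the past. The sampler emits

$$
a_u=\arg\min_b\ \xi_{u,b}/q(b\mid s_u).
$$

The rest of the episode depends on $\xi_u$ only through $a_u$. The learner observes $\xi_u$.

This is the Gumbel-max rule with Gumbel variables $-\log\xi_{u,b}$. Every sampler can be implemented this way without changing the law of its rollouts. In practice $\xi_u$ is regenerated from one seed per rollout, and we treat the generator's output as random.

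## 3 Centering from the Seed

This section fixes a history and omits it from the notation. Proofs for Sections 3 and 4 are in Appendix A.

### 3.1 The Exponential Race

Think of $\xi_b/q_b$ as the arrival time of token $b$. Let $a$ be the winner and $\tau=\xi_a/q_a$ its time, which the learner does not observe. The next lemma combines two classical facts (Maddison et al., 2014; Tate, 1959).

**Lemma 3.1 (Conditional Law of the Noise).** *The winner $a\sim q$ and the time $\tau\sim{\rm Exp}(1)$ are independent. Given $(a,\tau)$, the variables $\xi_b-\tau q_b$ for $b\ne a$ are independent standard exponentials. For Lipschitz $\Phi$ and $b\neq a$, the variable $\Phi(\xi_b)-\Phi'(\xi_b)$ has conditional mean $\Phi(\tau q_b)$ and conditional variance $\mathbb E[\Phi'(\xi_b)^2\mid a,\tau]$.*

One sampled token therefore gives unbiased information about every probability $q_b$, up to a common unknown scale $\tau$.

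### 3.2 The Seed-Centering Operator

Let $p$ be any positive policy that the learner can evaluate, such as a detached copy of the trainer. We call it the *pilot* and hold it fixed during differentiation. Write

$$
t_b=\xi_b/p_b,\qquad r_b=q_b/p_b.
$$

The learner knows $t_b$. The ratios $r_b$ occur only in the analysis.

A *kernel* is a symmetric function $\kappa$ on $[0,\infty)^2$ that vanishes on the axes, is positive elsewhere, and is such that $\kappa(t,\cdot)$ is $Ct$-Lipschitz for some constant $C$. For a scalar or vector function $g$ on $\mathcal V$, define

$$
\boxed{\;Sg=\sum_{b\ne a}w_b\,(g_a-g_b),\qquad w_b=\frac{p_b\,\kappa(t_a,t_b)-\partial_2\kappa(t_a,t_b)}{t_a}\;} \tag{3}
$$

where $\partial_2$ differentiates the second argument. The operator $S$ uses only the winner, the noise, and the pilot. Its population counterpart is the bilinear form

$$
\mathcal E(f,g)=\frac12\sum_{a,b}\omega_{ab}(f_a-f_b)(g_a-g_b),\qquad
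\omega_{ab}=p_ap_b\,\mathbb E_\tau\frac{\kappa(\tau r_a,\tau r_b)}{\tau}. \tag{4}
$$

The weights $\omega_{ab}$ are symmetric, positive, and finite.

**Proposition 3.2 (Seed Centering).** *For every scalar function $f$ on $\mathcal V$ and every square-integrable $c(\tau)$,*

$$
\mathbb E\big[(f_a+c(\tau))\,Sg\big]=\mathcal E(f,g).
$$

*In particular, $\mathbb E\,Sg=0$ for every sampler.*

Symmetry of $\mathcal E$ makes the resulting update a gradient. The cancellation of $c(\tau)$ lets us substitute $\log\xi_a=\log q_a+\log\tau$ for the unknown $\log q_a$.

## 4 Token-Level KLPO without Sampler Probabilities

Let $S_u$ be the operator (3) at position $u$, and let $\mathcal E_s$ be the form (4) at history $s$. Define

$$
\widehat h_u=R-\beta\log\frac{\pi_\theta(a_u\mid s_u)}{\xi_{u,a_u}},\qquad
\mathcal L_\kappa(\theta)=\frac\beta2\,\mathbb E\sum_u\mathcal E_{s_u}(\Delta_\theta,\Delta_\theta).
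$$

**Theorem 4.1 (Critic-Free Gradient from the Seed).** *Under Assumptions 2.1 and 2.2, the following hold for every sampler, pilot, and kernel.*

1. *The gradient is*
$$
\boxed{\;\nabla_\theta\mathcal L_\kappa=-\mathbb E\sum_u\widehat h_u\,S_ug_\theta\;} \tag{5}
$$
*The identity also holds with $h_u$ in place of $\widehat h_u$, and after subtracting a fixed baseline that depends only on $s_u$.*

2. *The observable loss*
$$
\widehat L_\theta=-\sum_u\Big(R+\beta\log\xi_{u,a_u}-\frac\beta2\log\pi_\theta(a_u\mid s_u)\Big)S_u\log\pi_\theta
$$
*has expectation $\mathcal L_\kappa(\theta)$ plus a constant independent of $\theta$.*

3. *If $\pi^+$ is realizable, it is the unique minimizer of $\mathcal L_\kappa$.*

4. *For the product kernel $\kappa(t,t')=tt'$, we have $w_b=\xi_b-1$ and $\mathcal L_\kappa=\mathcal L_{\rm tok}$. Hence (1) holds.*

Theorem 4.1 contains identity (2). A learner that stores the sampler's conditionals can generate $\xi_u$ after the fact from the law in Lemma 3.1, however the engine sampled. Assumption 2.2 therefore asks for no more information than exact centering does. With the product kernel and coefficient $h_u$, averaging (5) over the noise returns (2).

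The update comes from one backward pass through

$$
-\sum_u\operatorname{sg}(\widehat h_u)\sum_{b\ne a_u}w_{u,b}\big[\log\pi_\theta(a_u\mid s_u)-\log\pi_\theta(b\mid s_u)\big],
$$

where $\operatorname{sg}$ stops gradients. Given the pilot's probabilities, the weights cost $O(N)$ operations per position.

As in (2), unbiasedness refers to parameters chosen independently of the rollout being scored. The same condition applies to the pilot and the seed. Refreshing the pilot can change $\mathcal L_\kappa$, but it never changes the target.

## 5 Controlling the Noise

The product kernel adds noise from every token in the vocabulary. The two kernels below remove that dependence. At a fixed history, let $D=\max_{a,b}\|g_a-g_b\|$. For the score with respect to the logits, $D^2=2$. Proofs are in Appendix B.

### 5.1 The Capped Kernel

For $B\in[1,\infty]$, take $\kappa(t,t')=\min(t,B)\min(t',B)$. The case $B=\infty$ is the product kernel. The weights are

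$$
w_b=\min(1,B/t_a)\big[\min(\xi_b,Bp_b)-\mathbf 1\{\xi_b<Bp_b\}\big].
$$

**Theorem 5.1 (Noise and Curvature).** *For every sampler and pilot,*

$$
\mathbb E\big[\|Sg\|^2\mid a\big]\le\big(2+\min(B,N)\big)D^2. \tag{6}
$$

*For an absolute constant $C_0$, each token's contribution to (5) satisfies*

$$
\mathbb E\big[\|\widehat h_uS_ug_\theta\|^2\mid s_u,a_u\big]\le C_0\min(B,N)\,D^2\big(\mathbb E[h_u^2\mid s_u,a_u]+\beta^2\big).
$$

*If $B<\infty$ and $q\le(B/y)\,p$ at every history for some $y>0$, then for every $\theta$,*

$$
\big(1-(1+y)e^{-y}\big)\,\mathcal L_{\rm tok}\le\mathcal L_\kappa\le\mathcal L_{\rm tok}. \tag{7}
$$

*In particular, $q\le Bp$ gives $\omega_{ab}\ge q_aq_b/4$ and $\mathcal L_{\rm tok}/4\le\mathcal L_\kappa\le\mathcal L_{\rm tok}$.*

Unlike a clipped importance ratio, the cap never moves a realizable target. A cap that is too small only reduces curvature. Without realizability, (7) shows that when $q\le Bp$, a minimizer of $\mathcal L_\kappa$ is within a factor of four of the best value of $\mathcal L_{\rm tok}$ in the model class. That factor approaches one exponentially as $B$ grows.

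The scores $S_ug_\theta$ are martingale differences, so their second moments add along a trajectory.

### 5.2 The Minimum Kernel

When the pilot is accurate, almost all the extra noise in the score can be removed. For $\epsilon>0$, take

$$
\kappa(t,t')=\psi(\min(t,t')),\qquad\psi(t)=t-\epsilon(1-e^{-t/\epsilon}).
$$

This is a kernel because $\psi$ is positive for $t>0$ and $0\le\psi'(t)\le t/\epsilon$.

**Theorem 5.2 (Recovery of the Full-Vocabulary Score).** *Let $\delta$ be the total variation distance between $q$ and $p$ at a history. Then*

$$
\mathbb E\,\|Sg-\widetilde g_a\|^2\le D^2\big[8\delta+2(\delta+\epsilon)\log(1+1/\epsilon)\big]. \tag{8}
$$

For $\epsilon=\delta\le1/2$, the error is $O(D^2\delta\log(1/\delta))$, with no assumption on probability ratios. By comparison, averaging $M$ auxiliary draws has error $\operatorname{tr}\operatorname{Cov}_q(g)/M$ however small the mismatch is. Theorem 4.1 holds for every $\epsilon$, so misjudging $\delta$ does not move the target.

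| Centering method | Sampler records per position | Expected update |
|---|---|---|
| Full KL | $N$ probabilities | $\nabla\mathcal L_{\rm tok}$ |
| Monte Carlo KL | $q_a$ and $M$ extra tokens | $\nabla\mathcal L_{\rm tok}$ |
| Top-$K$ KL | $q_a$ and $K$ tokens with probabilities | can be nonzero at $\pi^+$ |
| Binary KL | $q_a$ | can be nonzero at $\pi^+$ |
| Seed, product kernel | none | $\nabla\mathcal L_{\rm tok}$ |
| Seed, capped or minimum kernel | none | $\nabla\mathcal L_\kappa$, with target $\pi^+$ |

**Table 1.** Information needed by each estimator. The first four rows are the estimators studied by Zhang (2026).

## 6 Lower Bounds

We now allow arbitrary sampling schemes and estimators. It suffices to consider one token, a fixed trainer parameterized by its logits, and a reward vector in $\{0,1\}^{\mathcal V}$.

A *protocol* has shared randomness $Z$ whose law does not depend on $q$. Given $(q,Z)$, the sampler produces a token $a$ with marginal law $q$ and a message $m$ of $j$ bits. The learner's update is any measurable, integrable function of $(Z,a,q_a,m,R)$. Thus the learner also receives $q_a$, which our estimators do not use.

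Since $R$ is binary, the update has the form $G_0-R\widehat g$, where neither $G_0$ nor $\widehat g$ depends on $R$. We call $\widehat g$ the protocol's *score*. For our estimators it is $Sg_\theta$.

The protocol is *exact at $q$ with weights $\omega$* if its expected update is $\nabla_\theta\frac\beta2\mathcal E(\Delta_\theta,\Delta_\theta)$ for every reward vector. Here $\mathcal E$ is the pairwise form in (4), with any symmetric weights $\omega$ that depend on neither the rewards nor $\theta$. Proofs are in Appendix C.

**Theorem 6.1 (Optimal Trade-Off).** *Let $N\ge2$, $B\in[1,\infty]$, $c>0$, and $K=\min(\lfloor B\rfloor,N-1)$. There is a pilot $p$ with the following property. If a protocol is exact with weights $\omega_{ab}\ge c\,q_aq_b$ at every positive $q\le Bp$, then for one such $q$,*

$$
\mathbb E\|\widehat g\|^2\ge\frac{c^2K}{64\cdot2^j}.
$$

With $j=0$ and $c=1/4$, this matches (6) up to an absolute constant. With $B=\infty$ and $c=1$, it shows that the order-$N$ noise of (1) is unavoidable if the gradient must equal $\nabla\mathcal L_{\rm tok}$ for every sampler. Reducing that noise to a constant takes $\log_2N-O(1)$ bits per position, about the size of one auxiliary token.

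**Theorem 6.2 (Importance Weights without a Seed).** *Let $N\ge3$ and $j=0$, and suppose that the token is independent of $Z$. If the protocol is exact at every positive $q$, with any weights, then there are vectors $c_a$ independent of $q$ such that*

$$
\mathbb E[\widehat g\mid a]=\frac{c_a}{q_a}-\sum_bc_b.
$$

*Consequently, either the expected update ignores the rewards or $\sup_q\mathbb E\|\widehat g\|^2=\infty$.*

No modification of binary KL that keeps the same records can therefore learn from rewards while being exact with bounded noise. By Theorems 4.1 and 5.1, the seed alone makes this possible.

## 7 Learning from Unlabeled Samplers

The estimator in (5) never refers to the sampler. On a mixture of checkpoints, its expectation is the gradient of the corresponding mixture of losses, and no version labels are needed.

The anchor can also be a fixed reference $\rho$ known to the learner. With coefficient $R-\beta\log(\pi_\theta/\rho)(a_u\mid s_u)$, the proof of (5) applies to the target proportional to $\rho\,e^{Q/\beta}$. The product kernel then gives the gradient in Proposition 1 of Aitchison (2026) without the sampler's probabilities.

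That target still depends on the sampler through $Q$. The G-estimation idea of Robins (2004) removes this last dependence. The optimal regularized policy is $\pi^\star=\rho\,e^{(Q^\star-V^\star)/\beta}$, where

$$
Q^\star(s,a)=\mathbb E[V^\star(s')\mid s,a],\qquad V^\star(s)=\beta\log\sum_a\rho(a\mid s)e^{Q^\star(s,a)/\beta},
$$

and $V^\star=R$ at termination (Geist et al., 2019). Define

$$
G(\theta)=-\mathbb E\sum_u\Big(R-\beta\sum_{v\ge u}\log\frac{\pi_\theta(a_v\mid s_v)}{\rho(a_v\mid s_v)}\Big)S_ug_\theta.
$$

**Proposition 7.1 (Sampler-Independent Target).** *Suppose that each rollout comes from a fixed finite mixture of samplers satisfying Assumptions 2.1 and 2.2. Then $G(\theta)=0$ whenever $\pi_\theta=\pi^\star$. For tabular logits, a fixed pilot, and every sufficiently small $\eta>0$, the policies produced by $\theta\leftarrow\theta-\eta G(\theta)$ converge geometrically to $\pi^\star$ on reachable histories, from any initialization.*

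The proof is in Appendix D. Unlike (5), the field $G$ need not be a gradient. The rate depends on the instance, and for shared parameters we claim only stationarity.

## 8 Related Work

**Score centering and token-level PMD.** Song et al. (2026) derive a critic-free form of PMD and approximate its correction by a binary KL. Marek and Ryabinin (2026) introduce score centering and implement it with top-$K$ records. Zhang (2026) proves identity (2) and shows that independent auxiliary draws preserve it. Bai et al. (2026) add a reverse KL penalty and also center with auxiliary draws. Aitchison (2026) separates the reference from the sampler, with exact centering in the analysis and a top-32 approximation in training. All these methods take per-token information from the engine. To our knowledge, Theorem 4.1 is the first exact gradient for this target that takes none.

**Gradients through sampling noise.** The identity $\mathbb E[\xi_b-1\mid a]=q_b$ for $b\ne a$ is a form of the known formula for differentiating a perturbed maximizer (Berthet et al., 2020; see also Struminsky et al., 2021). Those works differentiate a distribution that the learner knows. We use the noise to center under an unknown distribution, and add the elimination of $\log q_a$, the kernel family, and the noise bounds. As $\epsilon\to0$, the minimum kernel has weights $\min(q_ap_b,q_bp_a)$, the probability flow of the independence sampler of Hastings (1970).

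**Shared seeds.** Replaying a language model's sampling noise underlies watermark detection (Kuditipudi et al., 2024), coupling without communication (Daliri et al., 2024), and inference verification (Karvonen et al., 2025).

**Information constraints.** The scale $N/2^j$ is familiar from distribution estimation with limited communication (Han et al., 2018). The functional-equation argument for Theorem 6.2 parallels the characterization of local scoring rules (Bernardo, 1979).

**Off-policy returns without ratios.** Subtracting modeled future advantages from a return is the basis of G-estimation (Robins, 2004) and is closely related to off-policy $Q(\lambda)$ (Harutyunyan et al., 2016). Proposition 7.1 combines that idea with seed centering, which replaces a model of the behavior policy.

## 9 Conclusion

We showed that the critic-free KLPO gradient can be estimated without bias from a trajectory, its reward, and its seed. Reweighting pairs of tokens keeps the PMD target and removes the vocabulary size from the noise of the score, at an optimal cost in curvature. Our results cover token regression and assume that the learner reproduces the engine's noise exactly. The sequence-regression route, finite-precision effects, and empirical evaluation remain open.

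# Appendix

## A Proofs for the Centering and Gradient Identities

### A.1 The Exponential Race

*Proof of Lemma 3.1.* On the event that $a$ wins, substitute $\xi_a=\tau q_a$ and $\xi_b=\tau q_b+z_b$ for $b\neq a$. The event becomes $\{\tau>0,\ z_b>0\text{ for all }b\ne a\}$, and the Jacobian is $q_a$. Since $\sum_bq_b=1$, the density becomes

$$
q_a\,e^{-\tau}\prod_{b\ne a}e^{-z_b}.
$$

This proves the distributional claims.

Let $x=\tau q_b$. Conditionally on $(a,\tau)$,

$$
\mathbb E[\Phi(\xi_b)-\Phi'(\xi_b)]=-\int_x^\infty\frac{d}{dy}\big(e^{x-y}\Phi(y)\big)\,dy=\Phi(x).
$$

The same calculation applies to $\Phi^2$, which is locally Lipschitz with polynomial growth. It gives $\mathbb E[\Phi^2-2\Phi\Phi']=\Phi(x)^2$. Hence $\mathbb E(\Phi-\Phi')^2=\Phi(x)^2+\mathbb E(\Phi')^2$, which is the variance formula. ∎

### A.2 Seed Centering

*Proof of Proposition 3.2.* The kernel conditions give $\kappa(t,t')\le Ctt'$ and $|w_b|\le C(\xi_b+1)$, so all expectations below exist.

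Condition on $(a,\tau)$. This fixes $t_a=\tau r_a$. For $b\ne a$, the function $\Phi(y)=p_b\kappa(t_a,y/p_b)/t_a$ is Lipschitz, and $w_b=\Phi(\xi_b)-\Phi'(\xi_b)$. By Lemma 3.1, the $w_b$ are conditionally independent, with means and variances

$$
m_b=\frac{p_b\,\kappa(\tau r_a,\tau r_b)}{\tau r_a},\qquad
v_b=\frac{\mathbb E[(\partial_2\kappa(t_a,t_b))^2\mid a,\tau]}{t_a^2}. \tag{9}
$$

Since $q_a/r_a=p_a$, the quantity

$$
\omega^\tau_{ab}:=q_am_b=p_ap_b\,\kappa(\tau r_a,\tau r_b)/\tau
$$

is symmetric in $a$ and $b$. The winner has law $q$ given $\tau$, so

$$
\begin{aligned}
\mathbb E[(f_a+c(\tau))Sg\mid\tau]
&=\sum_{a\ne b}\omega^\tau_{ab}(f_a+c(\tau))(g_a-g_b)\\
&=\frac12\sum_{a\ne b}\omega^\tau_{ab}(f_a-f_b)(g_a-g_b).
\end{aligned}
$$

The second line averages the first with its copy under $a\leftrightarrow b$. Taking the expectation over $\tau$ completes the proof. ∎

Conditional independence also gives, for every vector $z$ determined by $(a,\tau)$,

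$$
\mathbb E[\|Sg-z\|^2\mid a,\tau]=\Big\|\sum_{b\ne a}m_b(g_a-g_b)-z\Big\|^2+\sum_{b\ne a}v_b\|g_a-g_b\|^2. \tag{10}
$$

### A.3 The Critic-Free Gradient

*Proof of Theorem 4.1.* The law of the histories and the weights $\omega$ do not depend on $\theta$. Since $\mathcal E_s$ is symmetric and $\nabla_\theta\Delta_\theta=g_\theta$,

$$
\nabla_\theta\mathcal L_\kappa=\beta\,\mathbb E\sum_u\mathcal E_{s_u}(\Delta_\theta,g_\theta).
$$

Fix a nonterminal history $s_u=s$. Assumption 2.2 gives $\mathbb E[R\mid s,\xi_u]=Q(s,a_u)$, whether or not tool outputs are random. Moreover,

$$
Q(s,a)+\beta\log q(a\mid s)=\beta\log\pi^+(a\mid s)+c_s
$$

for a constant $c_s$. Using $\xi_{u,a_u}=\tau q(a_u\mid s)$, we obtain

$$
\mathbb E[\widehat h_u\mid s,\xi_u]=-\beta\Delta_\theta(s,a_u)+c_s+\beta\log\tau.
$$

The vector $S_ug_\theta$ is determined by $(s,\xi_u)$. Proposition 3.2 therefore gives

$$
-\mathbb E[\widehat h_uS_ug_\theta\mid s]=\beta\,\mathcal E_s(\Delta_\theta,g_\theta).
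$$

Summing over histories with their visitation probabilities proves (5). Replacing $\widehat h_u$ by $h_u=\widehat h_u-\beta\log\tau$, or subtracting a baseline, changes only the term $c(\tau)$ in Proposition 3.2.

For part 2, write $z=\log\pi_\theta(\cdot\mid s)$ and $z^+=\log\pi^+(\cdot\mid s)$. The same conditioning shows that the summand of $\widehat L_\theta$, including its minus sign, has conditional mean

$$
-\beta\,\mathcal E_s(z^+,z)+\frac\beta2\mathcal E_s(z,z)=\frac\beta2\mathcal E_s(\Delta_\theta,\Delta_\theta)-\frac\beta2\mathcal E_s(z^+,z^+).
$$

The last term is independent of $\theta$.

For part 3, all weights are positive. Thus $\mathcal L_\kappa\ge0$, with equality exactly when $\Delta_\theta(s,\cdot)$ is constant at every reachable history. Normalization forces that constant to be zero.

For part 4, substituting $\kappa(t,t')=tt'$ gives $w_b=\xi_b-1$ and $\omega_{ab}=q_aq_b\,\mathbb E\tau=q_aq_b$. Hence $\mathcal E(f,f)=\operatorname{Var}_qf$. ∎

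## B Proofs for the Noise Bounds

### B.1 The Capped Kernel

*Proof of Theorem 5.1.* Equation (9) gives

$$
m_b=\min(1,B/t_a)\min(\tau q_b,Bp_b)\in[0,\tau q_b],
$$

$$
v_b\le\mathbb P(\xi_b<Bp_b\mid a,\tau)\le\min(1,Bp_b).
$$

The last inequality holds because the conditional density of $\xi_b$ is at most one. By (10),

$$
\mathbb E[\|Sg\|^2\mid a,\tau]\le D^2\big(\tau^2+\min(B,N)\big).
$$

Since $\mathbb E\tau^2=2$, this proves (6).

Given $(s_u,a_u)$, the coefficient $h_u$ is independent of $\xi_u$. Also $\widehat h_u^2\le2h_u^2+2\beta^2\log^2\tau$. Multiplying this by the preceding bound and averaging over $\tau$ proves the second claim, because $\min(B,N)\ge1$ and $\mathbb E[(1+\tau^2)(1+\log^2\tau)]<\infty$.

Finally,

$$
\omega_{ab}=\mathbb E\big[\min(\tau q_a,Bp_a)\min(\tau q_b,Bp_b)/\tau\big]\le q_aq_b.
$$

If $q\le(B/y)p$, neither cap is active when $\tau\le y$. Therefore

$$
\omega_{ab}\ge q_aq_b\int_0^y\tau e^{-\tau}d\tau=q_aq_b\big(1-(1+y)e^{-y}\big).
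$$

This proves (7). For $y=1$, the factor is $1-2/e>1/4$. ∎

### B.2 The Minimum Kernel

*Proof of Theorem 5.2.* Put

$$
\Lambda=\log(1+1/\epsilon),\qquad\lambda_a=\log(1+r_a/\epsilon),\qquad d_{ab}=(1-r_b/r_a)_+.
$$

We use three facts. First, $\psi'(t)=1-e^{-t/\epsilon}$, so Frullani's integral gives

$$
\mathbb E[\psi'(t_a)/t_a\mid a]=\lambda_a/r_a. \tag{11}
$$

Second, concavity of $r\mapsto\log(1+r/\epsilon)$ gives $\sum_ap_a\lambda_a\le\Lambda$ and $\lambda_a\le\max(1,r_a)\Lambda$.

Third, checking the cases $r_a\ge1$ and $r_a<1$ gives $\max(1,r_a)d_{ab}\le(r_a-1)_++(1-r_b)_+$. Hence

$$
\sum_{a,b}p_ap_b\max(1,r_a)\,d_{ab}\le2\delta. \tag{12}
$$

Now apply (10) with $z=\widetilde g_a=\sum_{b\ne a}q_b(g_a-g_b)$. Since $0\le\psi(t)\le t$, we have $0\le m_b\le p_b$. The sum $\sum_{b\ne a}|m_b-q_b|$ is therefore at most $2$, and also at most $2\delta+\sum_{b\ne a}(p_b-m_b)$. Bounding its square by the product of these two bounds yields

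$$
\mathbb E\|Sg-\widetilde g_a\|^2\le D^2\Big[4\delta+2\,\mathbb E\sum_{b\ne a}(p_b-m_b)+\mathbb E\sum_{b\ne a}v_b\Big]. \tag{13}
$$

For the first sum, use $\psi(t)=t-\epsilon\psi'(t)$ and monotonicity of $\psi'$ in (9):

$$
p_b-m_b\le p_b\big[d_{ab}+\epsilon\,\psi'(t_a)/t_a\big].
$$

Averaging with $q_a=p_ar_a$ and applying (11) and (12) gives

$$
\mathbb E\sum_{b\ne a}(p_b-m_b)\le\sum_{a,b}p_ap_br_ad_{ab}+\epsilon\sum_ap_a\lambda_a\le2\delta+\epsilon\Lambda.
$$

For the second sum, $\partial_2\kappa(t_a,t_b)=\psi'(t_b)\mathbf 1\{t_b<t_a\}$, whose square is at most $\psi'(t_a)\mathbf 1\{t_b<t_a\}$. Lemma 3.1 gives

$$
\mathbb P(t_b<t_a\mid a,\tau)\le(p_bt_a-\tau q_b)_+=p_bt_ad_{ab}.
$$

Thus $v_b\le p_bd_{ab}\psi'(t_a)/t_a$, and

$$
\mathbb E\sum_{b\ne a}v_b\le\sum_{a,b}p_ap_bd_{ab}\lambda_a\le2\delta\Lambda.
$$

Substituting both bounds into (13) proves (8). ∎

## C Proofs for the Lower Bounds

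Let $e_a$ denote a coordinate vector. With logit parameters, $g_a-g_b=e_a-e_b$. Subtracting the exactness identity for zero rewards from the identity for a reward vector $f$ gives

$$
\mathbb E[f_a\widehat g]=\mathcal E(f,g)\qquad\text{for every }f\in\{0,1\}^{\mathcal V}. \tag{14}
$$

### C.1 The Optimal Trade-Off

*Proof of Theorem 6.1.* Label the tokens $0,\dots,N-1$, and let $\nu$ be uniform on the nonzero tokens. For $v=1,\dots,K$, set

$$
q^{(v)}=\tfrac12e_0+\tfrac14e_v+\tfrac14\nu,\qquad p=\frac1K\sum_{v=1}^Kq^{(v)}.
$$

Each $q^{(v)}$ is positive and satisfies $q^{(v)}\le Kp\le Bp$.

Let $A_{v,m}(Z)\in[0,1]$ be the conditional probability, under $q^{(v)}$, of emitting token $0$ with message $m$. Token $0$ has probability $1/2$ under all these samplers. The score on this event is therefore a vector $X_m(Z)$ that does not depend on $v$.

Take $f=e_0$ in (14) and read coordinate $v$ under $q^{(v)}$:

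$$
\Big|\mathbb E\sum_mA_{v,m}X_{m,v}\Big|=\omega_{0v}\ge c/8.
$$

Let $\sigma^2$ be the largest value of $\mathbb E\|\widehat g\|^2$ among the $K$ samplers. Summing over $v$ gives

$$
\begin{aligned}
\frac{cK}8
&\le\mathbb E\sum_m\sum_vA_{v,m}|X_{m,v}|\\
&\le\mathbb E\sum_m\Big(\sum_vA_{v,m}\Big)^{1/2}\|X_m\|\\
&\le\Big(2^j\,\mathbb E\sum_{m,v}A_{v,m}\|X_m\|^2\Big)^{1/2}\le(2^jK\sigma^2)^{1/2}.
\end{aligned}
$$

The second line uses Cauchy–Schwarz over $v$ and $A_{v,m}^2\le A_{v,m}$. The third uses Cauchy–Schwarz over $m$ and $Z$. Squaring proves the claim. ∎

### C.2 Protocols without a Seed

*Proof of Theorem 6.2.* For $0<x<1$, define $\phi_a(x)=x\,\mathbb E_Z\widehat g(Z,a,x)$. Equation (14) with $f\equiv1$, together with the independence of $a$ and $Z$, gives

$$
\sum_a\phi_a(q_a)=0\qquad\text{for every positive }q. \tag{15}
$$

Fix $a\ne b$ and $x,y,z>0$ with $x+y+z<1$. Apply (15) to $(q_a,q_b)=(x+z,y)$ and to $(q_a,q_b)=(x,y+z)$. In both cases, spread the remaining mass evenly over the other tokens, which exist because $N\ge3$. Subtracting gives

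$$
\phi_a(x+z)-\phi_a(x)=\phi_b(y+z)-\phi_b(y).
$$

Any two values of $x$ in $(0,1-z)$ can be paired with the same sufficiently small $y$. The increment therefore depends on neither $x$ nor $a$. Call it $A(z)$.

The function $A$ is measurable, and $A(z+z')=A(z)+A(z')$ whenever $z+z'<1$. Measurable solutions of Cauchy's equation are linear, so $\phi_a(x)=c_a+\lambda x$ for fixed vectors $c_a$ and $\lambda$. Equation (15) gives $\lambda=-\sum_bc_b$, which proves the formula.

If every $c_a$ is zero, then $\mathbb E[\widehat g\mid a]=0$ and the expected update ignores the rewards. Otherwise, Jensen's inequality gives

$$
\mathbb E\|\widehat g\|^2\ge\sum_aq_a\|c_a/q_a+\lambda\|^2=\sum_a\frac{\|c_a\|^2}{q_a}-\|\lambda\|^2,
$$

which is unbounded over positive $q$. ∎

## D Proof for the Sampler-Independent Target

*Proof of Proposition 7.1.* Let $\Delta^\star=\log(\pi_\theta/\pi^\star)$. Since $\beta\log(\pi^\star/\rho)=Q^\star-V^\star$, the coefficient at position $u$ in $G$ telescopes to

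$$
V^\star(s_u)+\sum_{v\ge u}\big[V^\star(s_{v+1})-Q^\star(s_v,a_v)\big]-\beta\sum_{v\ge u}\Delta^\star(s_v,a_v).
$$

Under each sampler $i$, every bracket has mean zero given $(s_u,\xi_u)$. Let $P_i(s)$ be the probability that a rollout uses sampler $i$ and visits $s$. Let $\mathcal E_{i,s}$ be the corresponding form, and put

$$
F_i(s,a)=\mathbb E_i\Big[\sum_{v>u}\Delta^\star(s_v,a_v)\,\Big|\,s_u=s,\ a_u=a\Big].
$$

Proposition 3.2 gives

$$
G(\theta)=\beta\sum_{i,s}P_i(s)\,\mathcal E_{i,s}(\Delta^\star+F_i,\ g_\theta).
$$

This vanishes when $\pi_\theta=\pi^\star$.

For tabular logits, $\mathcal E_{i,s}(f,g_\theta)$ is supported on the block of $s$. There it equals $L_{i,s}f$, where $L_{i,s}$ is the Laplacian of the complete graph with the positive weights (4). For reachable $s$, the matrix $M_s=\sum_iP_i(s)L_{i,s}$ is therefore positive definite on vectors that sum to zero. Choose $\eta$ with $\eta\beta\|M_s\|\le1$ for all $s$.

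Let $z_s$ be the projection of $\theta_s-\log\pi^\star(\cdot\mid s)$ onto those vectors. Then $L_{i,s}\Delta^\star(s,\cdot)=L_{i,s}z_s$ and $|\Delta^\star(s,a)|\le2\|z_s\|$. The iterates consequently satisfy

$$
\|z_s^{(n+1)}\|\le\alpha_s\|z_s^{(n)}\|+C_s\sum_{s'}\|z_{s'}^{(n)}\|,
$$

where $\alpha_s<1$, $C_s<\infty$, and $s'$ ranges over the reachable nonterminal histories that strictly extend $s$. If there is no such history, $z_s^{(n)}$ decays geometrically. Backward induction on the finite tree gives geometric decay at every reachable history. ∎
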